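# DOES MEAN POOLING EXPOSE TEXT? A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean-pooled embedding of a causal transformer has one summand for each prefix of its input. Can the network stop an attacker from finding these summands one at a time? We answer this for arbitrary, even adversarial, Llama-type checkpoints whose last MLP receives a Gaussian perturbation of fixed relative size. At width $d$, a text of length up to $d^{1/2-o(1)}$ can be decoded from one normalized, noisy embedding, provided its hidden states meet a checkable size and separation condition. For such texts drawn from a source that can be sampled from any prefix, polynomially many embedding queries suffice, without the weights. The exponent $1/2$ is optimal if learning with errors is hard in quasi-polynomial time. At length $d^{1/2+\varepsilon}$, there are checkpoints that meet the same condition and are injective with an inverse-polynomial margin, yet resist open-weight attackers at every inverse-polynomial noise level. The critical exponent is $1/4$ for position-weighted pooling and $0$ for last-token pooling. Averaging can therefore turn a one-way network into an invertible one.

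## 1 INTRODUCTION

Pooling is usually viewed as a step that can only lose information. Anonymous (2026) shows that it generically loses none: normalized mean pooling is injective on fixed-length texts for almost every parameter of several Llama-type families. That paper also reconstructs eight-token windows with a learned prefix score, and finds recovery much worse at 16 and 32 tokens. It distinguishes identifiability, numerical separation and computational recoverability, and gives no guarantee for the third.

We ask whether the pooling rule can itself *cause* recoverability, whatever the earlier layers compute. A last-token embedding may allow an attacker to check only complete guesses. A causal mean includes the state of every prefix, so it may allow partial guesses to be checked. The difficulty is that later positions see the earlier tokens, and can cancel their summands or cover them with pseudorandom output.

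We study this by smoothed analysis (Spielman & Teng, 2004). An adversary chooses the checkpoint, and only its last MLP is then perturbed at random. Up to factors $d^{o(1)}$, the outcome depends on whether the pooling weights exceed $d^{-1/2}$.

**Contributions.**

1. **Recovery for arbitrary backbones:** polynomial-time exact reconstruction from one pooled vector up to length $d^{1/2-o(1)}$. The proof covers SwiGLU, the residual path, final RMSNorm, normalization and constant release noise (Theorem 1).
2. **A matching limit:** beyond this length, a network can hide its input under noise seeded by that same input, even with all weights public (Theorem 2).
3. **A separation of pooling rules:** critical exponents $1/2$, $1/4$ and $0$ for mean, position-weighted and last-token pooling (Corollary 3).

## 2 RELATED WORK

**Embedding inversion.** Empirical attacks recover words (Song & Raghunathan, 2020), passages (Morris et al., 2023) and DNA sequences (Kreuer et al., 2026). The closest guarantee is for SipIt (Nikolaou et al., 2026), which decodes from left to right but must observe the state at every position. Its authors leave efficient recovery from a single final vector open. We inherit left-to-right decoding from them, and the observation model and prefix scoring from Anonymous (2026). We know of no earlier efficient-recovery theorem for one pooled vector and an arbitrary backbone.

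**Membership tests on averages.** Tracing attacks detect a known record in a published mean (Homer et al., 2008), and the scale $\sqrt d$ is familiar there (Dwork et al., 2015; Bun et al., 2018). Our summands are unknown and depend adversarially on one another, and our limit holds even when the noise is too small to hide anything statistically. Extending a sequence through membership tests is used in genome assembly (Pell et al., 2012). Our test draws on random Fourier features (Rahimi & Recht, 2007) and on the fact that high-order components of an activation decorrelate separated inputs (Panigrahi et al., 2020).

**Hardness.** Yu et al. (2026) prove worst-case NP-hardness of prompt search. We need average-case hardness that survives a random perturbation. Absorbing an affine function of the secret into the public part of a learning-with-errors sample is due to Applebaum et al. (2009). Their addition is modular, whereas pooling adds real numbers. Lemma B.3 bridges this difference. Programming arithmetic into transformer layers by making normalization almost linear is a known device (e.g., Akyürek et al., 2023).

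## 3 OBSERVATION MODEL AND RECOVERY GEOMETRY

### 3.1 Observations and Access

Texts lie in $\mathcal X=\mathcal V_1\times\dots\times\mathcal V_T$, where each $\mathcal V_t$ is a subset of a finite vocabulary $\mathcal V$. A singleton represents a public token, so prompted interfaces are included. For $v,v'\in\mathbb R^k$, write $\langle v,v'\rangle=v^\top v'/k$ and $|v|=\langle v,v\rangle^{1/2}$. The Euclidean norm is $\|v\|$, and $\mathcal N(v)=v/\|v\|$.

The victim is a causal pre-norm Llama network in exact arithmetic. It has width $d\ge2$, MLP width $m$ and a fixed RMSNorm stabilizer $\epsilon_0>0$. For a prefix $u$, let $r(u)$ be the residual state at its last position just before the last MLP. Let $z(u)$ be that MLP's input, after RMSNorm and gains. The remaining computation is

$$
\phi(u)=\operatorname{SiLU}(W_1z(u))\odot W_2z(u),\qquad q(u)=r(u)+W_3\phi(u),\qquad h(u)=\frac{\Gamma q(u)}{\sqrt{|q(u)|^2+\epsilon_0}},
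$$

where $\operatorname{SiLU}(s)=s/(1+e^{-s})$ and $\Gamma$ is the diagonal final gain. Given pooling weights $p_t\ge0$ summing to one, the attacker observes

$$
y=\mathcal N\big(F(x)+\alpha\zeta/\sqrt d\big),\qquad F(x)=\mathcal N(S(x)),\qquad S(x)=\sum_{t=1}^Tp_t\,h(x_{1:t}).\tag{1}
$$

Here $\zeta$ is a fresh standard Gaussian vector and $0\le\alpha\le1$, as in the noise defence of Anonymous (2026). Mean pooling has $p_t=1/T$.

**Smoothing.** Let $\bar W_1,\bar W_2,\bar W_3$ be the last-MLP matrices of the original checkpoint. For $\sigma,\tau>0$ and independent standard Gaussian matrices $G_1,G_2,G_3$, set

$$
W_1=\bar W_1+\frac{\sigma G_1}{\sqrt d},\qquad W_2=\bar W_2+\frac{\sigma G_2}{\sqrt d},\qquad W_3=\bar W_3+\frac{\tau G_3}{\sqrt m}.
$$

All other parameters are unchanged.

### 3.2 Recovery Below the Square-Root Length

**Definition (regular text).** Fix $B\ge2$ and $0<\delta\le1$. Suppose that $d\le m\le Bd$, $|\mathcal V|\le d^B$, $1\le|\Gamma_{ii}|\le B$ and $\|\bar W_3\|_{\rm op}\le B\tau$. The *candidates* of $x$ are the prefixes $x_{<t}v$ with $t\le T$ and $v\in\mathcal V_t$. Call $x$ *$(B,\delta)$-regular* if every candidate $u$ satisfies:

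- **Size.** $|r(u)|\le B\tau$, $\;B^{-1}\le\sigma|z(u)|\le B$, and $\frac1m\sum_j(\bar W_iz(u))_j^4\le B^4$ for $i=1,2$.
- **Separation.** $\sin\angle\big(z(u),z(x_{1:s})\big)\ge\delta$ for every $s$ with $x_{1:s}\ne u$.

Regularity concerns the unperturbed checkpoint and can be checked with at most $T|\mathcal V|$ forward passes. Taking $B$ large permits any fixed relative perturbation size. Some separation is necessary: with attention switched off, reordering a text leaves its mean unchanged.

**Theorem 1 (recovery).** *For every $B$ there is $K$ such that the following holds whenever*

$$
\min_tp_t\ \ge\ d^{-1/2}\exp\big(K\sqrt{\log d}/\delta\big).\tag{2}
$$

*(a) Let $w(u)$ be the explicit vectors of Section 4.1. For each fixed $(B,\delta)$-regular $x$, with probability at least $1-d^{-B-5}$ over the smoothing and $\zeta$, all candidates have $\|w(u)\|\le2$, and*

$$
\big(w(x_{1:t})-w(x_{<t}v)\big)^\top y\ \ge\ d^{-1/2}\qquad\text{for all } t \text{ and } v\in\mathcal V_t\setminus\{x_t\}.\tag{3}
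$$

*(b) Let $\mathcal D$ be any distribution on $(B,\delta)$-regular texts, fixed before the smoothing, and let $x\sim\mathcal D$. Suppose the attacker can sample $\mathcal D$ conditioned on a prefix and can query (1) on complete texts. Then it recovers $x$ from $y$ with probability at least $1-1/d$, in polynomial time and with at most $16|\mathcal V|d^3$ queries. It needs no weights or hidden states.*

For mean pooling and fixed $B,\delta$, condition (2) reads $T\le\sqrt d\,e^{-O(\sqrt{\log d})}$. Depth plays no role.

**Proof roadmap.** We test for a prefix by correlating the gates with a wave of frequency $\omega$ in that prefix's direction. Gaussian averaging damps the response to a separated state by $e^{-\delta^2\omega^2/2}$. The response to the prefix itself is damped only by $e^{-O(\omega)}$, because SiLU has a pole at $\mathrm i\pi$. The random down-projection carries this test to the output with error about $d^{-1/2}$. Both normalizations only rescale the summands by controlled positive factors. Appendix A gives the proof.

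### 3.3 Numerical and Computational Limits

Write $\{s\}$ for the fractional part of $s$.

**Assumption (LWE).** Let $k$ be uniform in $\{0,1\}^n$. A sample is $(a,\{a^\top k+e\})$, with $a$ uniform in $[0,1)^n$ and $e$ a centered Gaussian of standard deviation $n^{-c}$. For every constant $c\ge1$, circuits of size $2^{O(\log^2n)}$ recover $k$ from $n^c$ samples with probability $o(1)$.

This is the binary-secret torus form (Chillotti et al., 2020) of learning with errors (Regev, 2009). See Brakerski et al. (2013) for the hardness of binary secrets.

**Theorem 2 (hardness).** *Fix $0<\varepsilon<1/2$ and $A\ge4$, and let $n=\lceil d^\varepsilon\rceil<T\le d$. There are a domain with two tokens per position, scales $\sigma,\tau$, and a random causal Llama checkpoint, samplable in polynomial time, with the following properties. They hold as $d\to\infty$ for any pooling weights with $p_1+\dots+p_n\le1/2$.*

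*(i) With probability $1-o(1)$, every text is $(3,1/2)$-regular.*

*(ii) With probability $1-o(1)$, with or without smoothing, $\|F(x)-F(x')\|\ge d^{-3}$ for all texts that differ in their first $n$ tokens or at a position with $p_t\ge d^{-2}$.*

*(iii) Assume LWE, $\alpha\ge d^{-A}$, and*

$$
p_1+\dots+p_n\le d^{-1/2-\varepsilon}.\tag{4}
$$

*Given the checkpoint, $G_1,G_2,G_3$ and $y$, every polynomial-time attacker recovers the first $n$ tokens of a uniform text with probability $o(1)$. Without smoothing, this holds even if (4) fails.*

At $\alpha=d^{-4}$, part (ii) shows that exhaustive nearest-vector search recovers those tokens with probability $1-o(1)$. The obstacle is therefore computational.

**Proof roadmap.** The first $n$ tokens act as a key. Every later position emits the same mask, computed from that key, so the mask survives averaging. The smoothed MLP still leaks an affine function of the key into the mean. Under (4), this leak can be absorbed into the mask's public coefficients while changing their law by $o(1)$. Appendix B gives the construction and reduction.

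## 4 RECONSTRUCTION METHOD

### 4.1 Prefix Probes

Put $\omega=\sqrt{\log d}/\delta$. For a standard Gaussian $\gamma$, define

$$
I(\mu,\kappa)=\mathbb E\big[e^{\mathrm i\omega\gamma}\operatorname{SiLU}(\mu+\kappa\gamma)\big].
$$

For a prefix $u$, let $\hat z=\mathcal N(z(u))$, $\kappa=\sigma|z(u)|$ and $\mu_j=(\bar W_1z(u))_j$. Let $g_j,g_j'$ be the rows of $G_1,G_2$. With $\arg0=0$, set

$$
P_j(u)=\cos\big(\omega g_j^\top\hat z-\arg I(\mu_j,\kappa)\big)\operatorname{sign}(g_j'^\top\hat z),\qquad w(u)=\frac{\Gamma^{-1}G_3P(u)}{\sqrt{md}}.
$$

An attacker who knows the checkpoint and perturbation repeatedly extends its prefix $u$ by the token maximizing $w(uv)^\top y$. By (3), this recovers $x$ with at most $T|\mathcal V|$ prefix evaluations. That is SipIt's budget, using one observed vector instead of $T$. The decoder also tolerates any further error in $y$ of norm below $d^{-1/2}/4$.

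### 4.2 Learning the Probes from Queries

Without the weights, let $Q=16T|\mathcal V|d^2$. At position $t$, with current prefix $u$:

1. Choose $Q'$ uniformly from $\{0,\dots,Q-1\}$. Draw $Q'$ texts from $\mathcal D(\cdot\mid u)$, query their embeddings, and label each by its $t$-th token.
2. Run a multiclass perceptron once through these examples. It keeps vectors $U_v$, initially zero, and on input $y'$ predicts $\arg\max_vU_v^\top y'$. After a mistake it adds $y'$ to the correct label's vector and subtracts $y'$ from the predicted label's vector.
3. Append its prediction on the target $y$ to $u$.

The analysis uses the classical mistake bound and online-to-batch conversion (see Freund & Schapire, 1999).

## 5 POOLING RULES AND MECHANISTIC ANALYSIS

**Corollary 3 (critical lengths).** *Fix $B$, $\delta$ and a small $\varepsilon>0$. The following holds for large $d$ and $T\le d$. The last column assumes LWE and inverse-polynomial noise.*

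| Pooling | Recovery for every smoothed checkpoint, on regular texts | Hardness for some smoothed checkpoint, with all texts $(3,1/2)$-regular |
|---|---|---|
| Mean | $T\le d^{1/2-\varepsilon}$ | $T\ge d^{1/2+\varepsilon}$ |
| $p_t\propto t$ (Muennighoff, 2022) | $T\le d^{1/4-\varepsilon}$ | $T\ge d^{1/4+\varepsilon}$ |
| Last token | $T=1$ | $T\ge d^{\varepsilon}$ |

*Proof.* The smallest weights of the first two rules are $1/T$ and $2/(T(T+1))$, so Theorem 1 gives the middle column. The first $n$ weights of the three rules sum to $n/T$, $n(n+1)/(T(T+1))$ and $0$. Theorem 2 with parameter $\varepsilon/3$ gives the last column. □

**Pooling and smoothing are both needed.** Take the checkpoint of Theorem 2 with $\varepsilon<1/4$ and $2n\le T\le d^{1/2-\varepsilon}$. Its unsmoothed mean is hard to invert, and so is its smoothed last-token embedding. Its smoothed mean is invertible from embedding queries alone. In all three cases the embedding determines the first $n$ tokens with margin $d^{-3}$.

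## 6 LIMITATIONS AND PRIVACY IMPLICATIONS

The results are asymptotic. The constants give no guarantee at $d=4096$, and we do not claim to explain the deterioration measured by Anonymous (2026). We have not tested regularity on released checkpoints or shown that training acts like smoothing. Theorem 1 does not cover bidirectional encoders.

Theorem 2 shows that some checkpoints resist inversion beyond the threshold; others may remain invertible. Its checkpoints have polynomial depth, use position-tagged tokens and exponentially large and small weights, and run RMSNorm in its nearly linear range. They are not designed for retrieval. We do not prove hardness for noiseless real-valued outputs.

Within the model, no choice of earlier layers protects short regular texts, and neither does Gaussian noise as large as the embedding itself.

## 7 CONCLUSION

Identifiability and numerical separation do not determine the cost of inversion, and the pooling rule can change that cost from intractable to polynomial. For smoothed causal networks, mean pooling exposes regular texts up to length $d^{1/2-o(1)}$. Under LWE, this exponent cannot be improved.

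## AI-USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It reports no experiments. The proofs appear in the appendices and have not been machine-checked.

## A PROOF OF RECOVERY

In this appendix, $c$ and $C$ denote positive constants that depend only on $B$ and may change between lines.

### A.1 The Pole of SiLU

**Lemma A.1.** *If $|\mu|\le2B$, $B^{-1}\le\kappa\le B$ and $\omega\ge C$, then $|I(\mu,\kappa)|\ge ce^{-\pi B\omega}$.*

*Proof.* The number $I(\mu,\kappa)$ is the integral over $\mathbb R$ of the meromorphic function

$$
(2\pi)^{-1/2}e^{\mathrm i\omega\xi-\xi^2/2}\operatorname{SiLU}(\mu+\kappa\xi).
$$

Move the contour to $\operatorname{Im}\xi=2\pi/\kappa$. The vertical sides vanish by Gaussian decay. The only pole crossed is $\xi_0=(\mathrm i\pi-\mu)/\kappa$, where $\operatorname{SiLU}(\mu+\kappa\xi)$ has residue $\mathrm i\pi/\kappa$. Its contribution has modulus

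$$
\frac{2\pi^2}{\kappa\sqrt{2\pi}}\,e^{(\pi^2-\mu^2)/(2\kappa^2)}\,e^{-\pi\omega/\kappa}\ \ge\ ce^{-\pi\omega/\kappa}.
$$

On the new contour, the denominator of SiLU is real and at least one. The remaining integral therefore has modulus at most $(|\mu|+\kappa+2\pi)e^{2\pi^2/\kappa^2}e^{-2\pi\omega/\kappa}$. For $\omega\ge C$, this is at most half the pole's contribution. □

### A.2 Proof of Theorem 1

Write $p_{\min}=\min_tp_t$ and $\beta=d^{-1/2}\log d$. Since $p_{\min}\le1/T$, condition (2) forces $T\le\sqrt d$ and $\omega\ge\sqrt{\log d}\ge2K$. Thus choosing $K$ large makes both $d$ and $\omega$ large.

Call an event *likely* if it fails with probability at most $d^{-2B-7}$. We intersect $O(T^2|\mathcal V|)=O(d^{B+1})$ likely events, which gives the probability in (a).

We use the following consequence of Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1). If independent variables have subexponential norms at most $L_j$, their sum is likely within $C\log d\,(\sum_jL_j^2)^{1/2}$ of its mean. The subexponential norm of a product of two variables is at most the product of their subgaussian norms.

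**Step 1: Expected responses.** With $\mu'_j=(\bar W_2z(u))_j$,

$$
\phi_j(u)=\operatorname{SiLU}(\mu_j+\kappa g_j^\top\hat z)\,(\mu'_j+\kappa g_j'^\top\hat z).
$$

Independence of $g_j$ and $g'_j$ gives

$$
\mathbb E[P_j(u)\phi_j(u)]=\sqrt{2/\pi}\,\kappa\,|I(\mu_j,\kappa)|\ge0.
$$

By the fourth-moment bound, at least $15m/16$ indices have $|\mu_j|\le2B$. Lemma A.1 yields

$$
\mathbb E\langle P(u),\phi(u)\rangle\ge2\lambda,\qquad\lambda:=ce^{-\pi B\omega}\le1.
$$

Now let $u'=x_{1:s}\ne u$, and let $\rho$ be the cosine between $z(u)$ and $z(u')$. Write $g_j^\top\hat z(u)=\rho\gamma+\sqrt{1-\rho^2}\,\gamma'$, where $\gamma=g_j^\top\hat z(u')$ and $\gamma'$ is an independent standard Gaussian. The gate of $u'$ depends only on $\gamma$. Averaging the wave over $\gamma'$ produces the factor $e^{-\omega^2(1-\rho^2)/2}\le d^{-1/2}$. The sign in $P_j$ has mean zero, so the up-projection contributes a factor of modulus at most $B$. Since $|\operatorname{SiLU}(s)|\le|s|$,

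$$
\big|\mathbb E[P_j(u)\phi_j(u')]\big|\le B\big(|\mu_j(u')|+B\big)d^{-1/2}.
$$

Averaging over $j$ gives $|\mathbb E\langle P(u),\phi(u')\rangle|\le Cd^{-1/2}$.

Finally, $\log d\le\omega^2\le e^\omega$, so (2) implies

$$
p_{\min}\lambda^2/\beta\ \ge\ c\,e^{(K-2\pi B-1)\omega}.\tag{5}
$$

For large $K$, this exceeds any prescribed constant.

**Step 2: Concentration over neurons.** Write $\phi^s=\phi(x_{1:s})$. The variables $P_j(u)\phi^s_j$ are independent over $j$. Since $|P_j|\le1$, their subexponential norms are at most $L_j=C(1+|\mu_j|)(1+|\mu_j'|)$, evaluated at $x_{1:s}$. The size condition gives $\sum_jL_j^2\le Cm$. By Step 1 and (5), it is likely that

$$
\langle P(x_{1:s}),\phi^s\rangle\ge\lambda,\qquad|\langle P(u),\phi^s\rangle|\le C\beta\quad(u\ne x_{1:s}).\tag{6}
$$

Cauchy–Schwarz then gives $|\phi^s|\ge\lambda$. The $\ell^4$ norm is 1-Lipschitz, so Gaussian concentration makes $\|G_i\hat z\|_4\le3m^{1/4}$ likely for $i=1,2$. Hence also $|\phi^s|^2\le m^{-1}\|W_1z\|_4^2\|W_2z\|_4^2\le C$.

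**Step 3: The down-projection and residual path.** Condition on $G_1,G_2$. Put

$$
\tilde w(u)=G_3P(u)/\sqrt m,\qquad\bar q^s=r(x_{1:s})+\bar W_3\phi^s,\qquad q^s=q(x_{1:s}).
$$

Then $|\bar q^s|\le C\tau$. The pairs $(\tilde w_i(u),q^s_i)$ are Gaussian and independent over $i$. They have means $(0,\bar q^s_i)$, variances $|P(u)|^2\le1$ and $\tau^2|\phi^s|^2$, and covariance $\tau\langle P(u),\phi^s\rangle$. Norm concentration and Bernstein's inequality make the following likely:

$$
|\tilde w(u)|\le2,\qquad\frac{\tau\lambda}2\le|q^s|\le C\tau,\qquad\big|\langle\tilde w(u),q^s\rangle-\tau\langle P(u),\phi^s\rangle\big|\le C\tau\beta.\tag{7}
$$

The lower bound on $|q^s|$ uses the fact that shifting a centered Gaussian cannot increase the probability of a centered ball. The first bound gives $\|w(u)\|\le2$.

**Step 4: Normalization and noise.** Let $\nu_s=(|q^s|^2+\epsilon_0)^{-1/2}$ and $\nu=(\tau^2+\epsilon_0)^{-1/2}$. By (7), $c\nu\le\nu_s\le2\nu/\lambda$. The function $a\mapsto a/\sqrt{a^2+\epsilon_0}$ is increasing, so $\nu_s|q^s|\le C\tau\nu$. Consequently $|S(x)|\le C\tau\nu$.

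For a wrong candidate $u=x_{<t}v$, equations (5)–(7) give

$$
\sum_sp_s\nu_s\big\langle\tilde w(x_{1:t})-\tilde w(u),q^s\big\rangle\ \ge\ \tau\nu\big(cp_t\lambda-C\beta/\lambda\big)\ \ge\ \tfrac c2\,\tau\nu p_t\lambda.
$$

The left side equals $|S(x)|\,(w(x_{1:t})-w(u))^\top F(x)$. The same estimate without $\tilde w(u)$ shows that $S(x)\ne0$. Therefore $(w(x_{1:t})-w(u))^\top F(x)\ge cp_t\lambda$.

The vector $\zeta$ is independent of the probes. It is thus likely that $|w(u)^\top\zeta|/\sqrt d\le C\beta$ for each candidate, and that $\|F(x)+\alpha\zeta/\sqrt d\|\le3$. The gap in (3) is at least $(cp_t\lambda-C\beta)/3$, which exceeds $d^{-1/2}$ by (5). This proves (a).

**Step 5: Query access.** Until its first error, the algorithm of Section 4.2 agrees with a run that is given the true prefix at every position. It suffices to sum that run's error probabilities over $t$.

Conditional on the smoothing and $x_{<t}$, the target and training examples are independent and identically distributed. The error probability is therefore the expected number of mistakes on $Q$ such examples, divided by $Q$.

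Each example's text has marginal law $\mathcal D$ and is independent of the smoothing. By (a), except with probability $Qd^{-B-5}$, the vectors $U_v^*=w(x_{<t}v)$ have norm at most 2 and classify all $Q$ examples with margin $d^{-1/2}$. Each mistake then increases $\sum_vU_v^\top U_v^*$ by at least $d^{-1/2}$, and increases $\sum_v\|U_v\|^2$ by at most 2. Cauchy–Schwarz bounds the number of mistakes by $8|\mathcal V|d$.

The total failure probability is at most

$$
T\left(\frac{8|\mathcal V|d}{Q}+Qd^{-B-5}\right)\le\frac1{2d}+\frac{16}{d^2}\le\frac1d.
$$

The number of queries is at most $TQ\le16|\mathcal V|d^3$. □

## B PROOF OF HARDNESS

Here $C$ denotes absolute constants, and $d$ is large.

### B.1 A Finite Llama Construction

Let $\mathcal V_t=\{(t,0),(t,1)\}$. Identify texts with bit strings, and call $k=x_{1:n}$ the key. Reserve $\ell=O(\log d)$ coordinates: a constant number for scratch work and $\lceil20\log d\rceil$ for markers. The other $D=d-\ell$ are *mask coordinates*. Put $J=\lceil2\log_2d\rceil$ and sample independently:

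- for each token, a marker $z_{t,b}$ with random signs on the marker coordinates, scaled so that $|z_{t,b}|=1$;
- for each token, a vector $\xi_{t,b}$ with uniform $[0,1]$ entries on the mask coordinates;
- for each mask coordinate $i$ and each $j\le J$, a uniform vector $a_{ij}\in[0,1)^n$.

Define the mask by $H(k)_i=J^{-1}\sum_j\{a_{ij}^\top k\}$ on the mask coordinates. All unspecified entries are zero.

Call the sample *good* if distinct markers have cosine in $[-1/2,1/2]$ and no $a_{ij}^\top k$ with $k\in\{0,1\}^n\setminus\{0\}$ is within $4^{-n}$ of an integer. Hoeffding's inequality and union bounds show that it is good with probability $1-o(1)$.

**Lemma B.1 (realization).** *For some $\tau=2^{-\operatorname{poly}(d)}\le2^{-d}$, one can construct in polynomial time causal Llama blocks of width $d$ such that, for a good sample, up to error $4^{-d}$ in each coordinate,*

$$
r(x_{1:t})/\tau=2^{-d}z_{t,x_t}+\mathbf 1_{t>n}\big(H(k)+\xi_{t,x_t}\big).\tag{8}
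$$

*Proof.* **Step 1: Two instructions.** First treat each RMSNorm as the identity, and regard the coordinates as registers.

Since $\operatorname{SiLU}(s)s'-\operatorname{SiLU}(-s)s'=ss'$, two MLP neurons can add a product of two linear forms to a register. With a register holding 1, this includes linear updates and erasure.

A head with zero queries and keys can add the prefix average of one register to another. RoPE has no effect on such a head. Each block executes one of these two instructions, with its other branch set to zero.

**Step 2: The program.** Truncate all sampled entries to $3d$ fractional bits. Embed $(t,b)$ with the scratch values $1$ and $2t+b$. Any function of the token is a polynomial of degree below $2T$ in $2t+b$. Horner's rule evaluates it with a constant number of registers.

For each $(i,j)$ in turn, evaluate the token function equal to $(a_{ij})_tx_t$ for $t\le n$ and to zero otherwise. Take its prefix average and multiply by $t$. The result $s$ is $a_{ij}^\top k$ at positions $t\ge n$. At earlier positions it is the same expression with the unseen key bits set to zero. For a good sample,

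$$
\{s\}=s-\sum_{l=1}^n\tfrac12\big(1+\operatorname{sign}(s-l)\big),\qquad|s-l|\ge4^{-n}/2.
$$

To compute each sign, iterate $v\mapsto(3v-v^3)/2$ from $v=(s-l)/n$. This map preserves $[-1,1]$ and signs. It multiplies $|v|$ by at least $11/8$ while $|v|\le1/2$, and afterwards multiplies $1-|v|$ by at most $5/8$. So $O(d)$ iterations give accuracy $8^{-d}$.

Add $\mathbf 1_{t>n}\{s\}/J$ to coordinate $i$. After all $(i,j)$, add the remaining token functions in (8), and erase the scratch registers, ending with the constant. The error is $O(n8^{-d})$.

**Step 3: Restoring RMSNorm.** Store a register vector $R$ as $\tau R$, and scale the output projections by $\tau$. RMSNorm with gain $\sqrt{\epsilon_0}/\tau$ returns $R(1+\tau^2|R|^2/\epsilon_0)^{-1/2}$.

The program has polynomially many instructions, with values and coefficients bounded by $2^{\operatorname{poly}(d)}$ independently of $\tau$. Each instruction thus introduces error at most $\tau^22^{\operatorname{poly}(d)}$, and amplifies earlier errors of size at most one by at most $2^{\operatorname{poly}(d)}$. A sufficiently small $\tau=2^{-\operatorname{poly}(d)}$ gives (8). The same estimate permits rounding all weights to polynomially many bits. □

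Append a last block with zero attention and $\bar W_1=\bar W_2=\bar W_3=0$. Its pre-MLP gain is $2^d\sqrt{\epsilon_0}/\tau$ on the marker coordinates and zero elsewhere. Take $m=d$, $\Gamma=I$ and $\sigma=1$.

Then $z(x_{1:t})=z_{t,x_t}+O(2^{-d})$ coordinatewise, and $|r|\le3\tau$. A candidate and a different true prefix end in different tokens, so the sine of their angle is at least $\sqrt3/2-o(1)$. This proves part (i).

Let

$$
f_{t,b}=d^{-1/2}G_3\Big[\operatorname{SiLU}\big(G_1z_{t,b}/\sqrt d\big)\odot G_2z_{t,b}/\sqrt d\Big],
$$

with $f_{t,b}=0$ when there is no smoothing. As in Steps 2–3 of Appendix A.2, with probability $1-o(1)$ all $|f_{t,b}|\le C$. With the same probability, $\|G_i\|_{\rm op}\le3\sqrt d$, so the last MLP amplifies input errors only polynomially. The final RMSNorm is linear up to relative error $O(\tau^2)$. Hence $\sqrt{\epsilon_0}\,S(x)/\tau$ is within Euclidean distance $2^{-d/2}$ of

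$$
S^\circ(x)=\bar p\,H(k)+\sum_{t>n}p_t\xi_{t,x_t}+\sum_tp_tf_{t,x_t},\qquad\bar p=\sum_{t>n}p_t\ge\tfrac12.\tag{9}
$$

Moreover $\|S^\circ(x)\|\le C\sqrt d$.

### B.2 Numerical Separation

**Lemma B.2.** *Let $\rho=d^{-2}/64$. With probability $1-o(1)$, every text has $\|S^\circ(x)\|\ge\rho$ and $\|F(x)-\mathcal N(S^\circ(x))\|\le2^{-d/3}$, and part (ii) holds.*

*Proof.* Take a pair covered by (ii). If its keys differ, order it so that $k'\ne0$, and put $Z=\bar pH(k')$. For uniform $a$, the variable $\{a^\top k'\}$ is uniform and independent of $\{a^\top k\}$, because either $k=0$ or $k,k'$ are linearly independent. If the keys agree, take either order and put $Z=p_t\xi_{t,x'_t}$, at a differing position with $p_t\ge d^{-2}$.

In both cases, $Z$ is independent of $(S^\circ(x),S^\circ(x')-Z)$. Its mask coordinates are independent, with densities at most $d^2$. Condition on those two vectors, and choose a mask coordinate $i_0$ maximizing $|S^\circ(x)_i|$. If $S^\circ(x')$ is within $\rho$ of the span of $S^\circ(x)$, every other mask coordinate satisfies

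$$
\left|S^\circ(x')_i-\frac{S^\circ(x)_i}{S^\circ(x)_{i_0}}S^\circ(x')_{i_0}\right|\le2\rho,
$$

with $0/0=0$. Given $Z_{i_0}$, this has probability at most $(4\rho d^2)^{D-1}=16^{-(D-1)}$. There are at most $4^d$ ordered pairs, so with probability $1-o(1)$ it happens for none.

Every text occurs as $x'$ in some pair, since some $t>n$ has $p_t\ge1/(2d)$. This gives the norm bound, and the approximation of $F$ follows from (9). For each pair, the sine of the angle between the two sums is at least $\rho/(C\sqrt d)$. For large $d$, this gives $\|F(x)-F(x')\|\ge d^{-3}$. □

### B.3 Absorbing a Key-Dependent Shift

The next lemma spreads a shift over samples that are far from the discontinuity of the fractional part. A modular identity then becomes an identity of real numbers.

Let $\psi$ be the 1-periodic function that is 0 on $[-1/8,1/8]$, is 1 on $[1/4,3/4]$, and is linear in between. Then $|\psi'|\le8$, $\int_0^1\psi'=0$ and $\int_0^1(\psi')^2=16$.

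**Lemma B.3.** *Fix $k\in\{0,1\}^n\setminus\{0\}$ and $v\in\mathbb R^n$, and suppose $\Delta=v^\top k$ satisfies $|\Delta|\le1/16$. Fix errors with $|e_j|\le\eta\le1/32$. For independent uniform $a_1,\dots,a_J\in[0,1)^n$, set*

$$
b_j=\{a_j^\top k+e_j\},\qquad\chi_j=\prod_{l<j}\big(1-\psi(b_l)\big),\qquad a'_j=a_j-\chi_j\psi(b_j)\,v\pmod 1.
$$

*(a) The Kullback–Leibler divergence of $(a'_1,\dots,a'_J)$ from the uniform law is at most $16J\Delta^2$.*

*(b) Except with probability $2^{-J}+2J\eta$,*

$$
\sum_j\{a_j'^\top k\}+\Delta=\sum_j(b_j-e_j).
$$

*Proof.* (a) Fix $\chi\in[0,1]$ and $e$. Consider the torus map $\Theta(a)=a-\chi\psi(b)v$, where $b=a^\top k+e$. Modulo one,

$$
\Theta(a)^\top k+e=b-\chi\Delta\psi(b).
$$

Since $|\chi\Delta\psi'|\le1/2$, the right side is a bi-Lipschitz bijection of the circle as a function of $b$. Thus $\Theta$ is a bijection: given $a'$, solve for $b$ and take $a=a'+\chi\psi(b)v$. Its Jacobian determinant is $\det(I-\chi\psi'(b)vk^\top)=1-\chi\Delta\psi'(b)$.

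For uniform $a$, the value $b$ is uniform modulo one. Using $-\log(1-s)\le s+s^2$ for $|s|\le1/2$, the divergence of $\Theta(a)$ from uniform is

$$
\mathbb E\big[-\log(1-\chi\Delta\psi'(b))\big]\le16\Delta^2.
$$

By induction, $a'_1,\dots,a'_{j-1}$ determine $a_1,\dots,a_{j-1}$, and hence $\chi_j$. The chain rule gives (a).

(b) The $b_j$ are independent and uniform. Outside the stated probability, some $b_j$ lies in $[1/4,3/4]$ and none is within $\eta$ of an integer. The first fact gives $\sum_j\chi_j\psi(b_j)=1-\chi_{J+1}=1$.

Modulo one, $a_j'^\top k$ equals $b_j-e_j-\chi_j\psi(b_j)\Delta$. This number lies in $[0,1)$. If $\psi(b_j)=0$, that follows from the second fact. Otherwise it follows from $b_j\in(1/8,7/8)$ and $\eta+|\Delta|<1/8$. So the number equals $\{a_j'^\top k\}$, and summing over $j$ proves (b). □

### B.4 Proof of Theorem 2(iii)

Suppose an attacker succeeds with probability bounded away from zero for infinitely many $d$. Choose $c$ so that $n^c\ge d^{A+5}$, and take $DJ$ LWE samples $(a_{ij},b_{ij})$ with unknown secret $k$. With probability $1-o(1)$, $k\ne0$ and all errors are at most $\eta=d^{-A-4}$ in absolute value.

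**Step 1: The leak is affine.** Sample the markers, the $\xi_{t,b}$, the smoothing and a uniform suffix $x_{>n}$. For the text $x=(k,x_{>n})$, equation (9) becomes

$$
S^\circ(x)=\bar pH(k)+Mk+s_0.
$$

Column $t$ of $M$ is $p_t(f_{t,1}-f_{t,0})$. Both $M$ and $s_0$ are known, and neither depends on $k$ or on the mask coefficients. Let $v_i$ be $J/\bar p$ times row $i$ of $M$, and put $\Delta_i=v_i^\top k$. When all $|f_{t,b}|\le C$, condition (4) gives

$$
\sum_i\Delta_i^2\le CJ^2d\,(p_1+\dots+p_n)^2\le CJ^2d^{-2\varepsilon}.\tag{10}
$$

Without smoothing, $M=0$ and (4) is not needed.

**Step 2: Building the checkpoint.** For each mask coordinate $i$, transform its $J$ samples as in Lemma B.3 with $v=v_i$. This uses only the samples and $v_i$. Build the checkpoint from the resulting $a'_{ij}$.

Condition on $k$, the errors and the choices in Step 1. By (10) and Lemma B.3(a), the $a'_{ij}$ jointly have divergence $O(J^3d^{-2\varepsilon})=o(1)$ from uniform. By Pinsker's inequality, the joint law of the sampled data, smoothing and text is within total variation $o(1)$ of the true experiment. In particular, Lemmas B.1 and B.2 apply with probability $1-o(1)$.

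**Step 3: Simulating the observation.** On mask coordinates, set

$$
\hat S_i=\frac{\bar p}{J}\sum_jb_{ij}+(s_0)_i.
$$

By Lemma B.3(b), $|\hat S_i-S^\circ(x)_i|\le\eta$ for all such $i$, except with probability $D(2^{-J}+2J\eta)=o(1)$.

On the $\ell$ reserved coordinates, try all combinations of multiples of $\eta$ in $[-d,d]$. There are $2^{O(\log^2n)}$ combinations. For each, run the attacker on $\mathcal N(\mathcal N(\hat S)+\alpha\zeta/\sqrt d)$.

The closest combination has $\|\hat S-S^\circ(x)\|\le\sqrt d\,\eta$. Lemma B.2 then gives

$$
\|\mathcal N(\hat S)-F(x)\|\le2\sqrt d\,\eta/\rho+2^{-d/3}=O(d^{-A-3/2}).
$$

Two Gaussians with covariance $\alpha^2I/d$ and means this close have total variation distance $O(1/d)$. On this run, the attacker therefore returns $k$ with its original success probability, less $o(1)$.

**Step 4: Verification.** Take $n$ fresh samples $(a,b)$. Accept a proposed key $k'$ if every $b-a^\top k'$ is within $1/8$ of an integer. The true key passes with probability $1-o(1)$. Each wrong key passes with probability $4^{-n}$, so with probability at least $1-2^{-n}$ none does.

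Polynomially many bits of each sample suffice. Indeed, the $a'_{ij}$ are nearly uniform, so computing them to $6d$ bits determines their $3d$-bit truncations with probability $1-o(1)$. The reduction has size $2^{O(\log^2n)}$ and finds $k$ with probability bounded away from zero for infinitely many $n$. This contradicts the LWE assumption. □
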